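# A Short Convergence Proof for a Double Inertial Self-Adaptive Method in Nonsmooth Convex Minimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the weak convergence theorem of Mokaba, Abass, Oyewole and Malebana for their double inertial, self-adaptive proximal gradient method in a real Hilbert space. The hypotheses are theirs: the objective is the sum of a convex function with uniformly continuous gradient and a proper lower semicontinuous convex function, a minimizer exists, and the parameters satisfy their conditions. The proof applies one energy inequality twice, first at a minimizer and then at the last proximal iterate lying in a given sublevel set. Beyond elementary convex analysis, it uses only Opial's lemma. It needs no positive lower bound on the step sizes. An example shows that such a bound, on which the original argument relies, can fail.

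2020 *Mathematics Subject Classification.* 65K10, 90C25.

*Key words and phrases.* convex minimization; Tseng's method; inertia; self-adaptive step size; weak convergence.

## 1. Introduction

Let $\mathcal H$ be a real Hilbert space. We consider the convex minimization problem

$$\min_{x\in\mathcal H}F(x),\qquad F:=g+h, \tag{1.1}$$

where $g:\mathcal H\to\mathbb R$ is convex and differentiable and $h:\mathcal H\to(-\infty,+\infty]$ is proper, convex and lower semicontinuous. Tseng's method [13] treats (1.1) by a proximal gradient step followed by an explicit correction:

$$y=\operatorname{prox}_{\tau h}\big(u-\tau\nabla g(u)\big),\qquad v=y+\tau\big(\nabla g(u)-\nabla g(y)\big). \tag{1.2}$$

When $\nabla g$ is $L$-Lipschitz, any fixed step size $\tau\in(0,1/L)$ is admissible. If $L$ is unknown, one can use a line search [3, 13], or compute the next step size from gradients already evaluated, as Liu and Yang [6] do.

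Alvarez and Attouch [1] added inertial extrapolation to the proximal point algorithm. Relaxed schemes with two extrapolated points were studied for Lipschitz operators by Yao, Iyiola and Shehu [16] and by Wang, Lei, Long and Chen [15]. Cortild and Peypouquet [5] gave a general analysis of such schemes for quasi-nonexpansive operators. Their weak convergence theorem assumes an asymptotic demiclosedness property, which can fail when the step sizes tend to zero.

Vanishing step sizes are the main difficulty when the gradient is not Lipschitz. Oikonomidis et al. [10] dealt with them for adaptive proximal gradient methods in $\mathbb R^n$ with locally Hölder gradients. Wang, Liu and Yang [14] studied a self-adaptive Tseng method, without inertia, for variational inequalities with uniformly continuous quasimonotone operators. Theirs is the closest work we know concerning the step-size rule.

In 2025, Mokaba, Abass, Oyewole and Malebana [8] combined (1.2) with two extrapolations and a self-adaptive step size, assuming only that $\nabla g$ is uniformly continuous. Their main result [8, Theorem 3.1] states that every weak cluster point of the iterates solves (1.1), and its proof concludes that the whole sequence converges weakly. The argument passes through four lemmas. It also uses a maximality theorem for sums of monotone operators and Maingé's lemma on inertial recursions [7]. Its first lemma asserts that the step sizes have a positive limit, which is false in general (Example 4.1). We know of no earlier complete proof under the stated hypotheses.

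In this paper, we prove both conclusions under the hypotheses of [8] (Assumption 3.1 below). The proof rests on two observations.

1. The step-size reductions are summable, by telescoping. Hence Tseng's inequality holds with a summable error, whatever the limit of the step sizes.
2. The resulting energy inequality holds at every point whose objective value does not exceed that of the current proximal iterate. At a minimizer, it gives the convergence of distances required by Opial's lemma. At an earlier proximal iterate, it identifies the weak cluster points.

Several ingredients are known. The energy is of Alvarez–Attouch type [1], as in [8, 16], and nonnegativity of such an energy is also used in [12]. Bounded variation of adaptive step sizes is used in [4]. Treating separately the iterations at which the step size shrinks is customary for line searches and adaptive rules [10, 13]. Following an iteration between its visits to a sublevel set is a classical device for subgradient methods; see, for example, [9]. Our contribution is to combine these ideas into a short, complete proof, with a past iterate serving as the reference point of the inertial energy.

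## 2. Preliminaries

We use the following standard facts [2]. For $p,q\in\mathcal H$ and $t\in\mathbb R$,

$$\|(1-t)p+tq\|^2=(1-t)\|p\|^2+t\|q\|^2-t(1-t)\|p-q\|^2. \tag{2.1}$$

For $\tau>0$, the point $y=\operatorname{prox}_{\tau h}(s)$ satisfies $(s-y)/\tau\in\partial h(y)$. Closed convex sets are weakly closed.

**Remark 2.1.** If $T:\mathcal H\to\mathcal H$ is uniformly continuous, there is a constant $K$ such that

$$\|Tp-Tq\|\le K(1+\|p-q\|)\qquad\text{for all }p,q\in\mathcal H. \tag{2.2}$$

Indeed, choose $\rho>0$ such that $T$ changes by at most $1$ between points at distance at most $\rho$. Then divide the segment $[p,q]$ into at most $1+\|p-q\|/\rho$ pieces of length at most $\rho$.

**Lemma 2.1** (Opial; see [2, 11]). *Let $\{w_k\}\subset\mathcal H$ and $\emptyset\ne\Gamma\subset\mathcal H$. Suppose that $\{\|w_k-x\|\}$ converges for each $x\in\Gamma$ and that all weak sequential cluster points of $\{w_k\}$ lie in $\Gamma$. Then $\{w_k\}$ converges weakly to a point of $\Gamma$.*

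## 3. Main Results

The hypotheses and the algorithm are those of [8].

**Assumption 3.1.**

(A1) $g:\mathcal H\to\mathbb R$ is convex, and $h:\mathcal H\to(-\infty,+\infty]$ is proper, convex and lower semicontinuous.

(A2) $g$ is differentiable, and $\nabla g$ is uniformly continuous on $\mathcal H$.

(A3) $\Gamma:=\arg\min F\neq\emptyset$, and for some $\varepsilon>2$, some $\delta>0$ and all $k\ge1$:

- (i) $0\le\theta_k\le\theta_{k+1}\le1$;
- (ii) $0<\beta<\min\{\theta_1,\ (\varepsilon-\sqrt{2\varepsilon})/\varepsilon\}$;
- (iii) $\delta\le\delta_k\le\delta_{k+1}<1/(1+\varepsilon)$;
- (iv) $\lambda_k\ge0$ and $\sum_k\lambda_k<\infty$.

**Algorithm 3.1.** Choose $\tau_1>0$, $\mu\in(0,1)$ and $w_0,w_1\in\mathcal H$. For $k\ge1$, put $d_k:=w_k-w_{k-1}$ and compute

$$\begin{cases}
z_k=w_k+\beta d_k,\qquad u_k=w_k+\theta_kd_k,\\
y_k=\operatorname{prox}_{\tau_kh}\big(u_k-\tau_k\nabla g(u_k)\big),\\
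v_k=y_k+\tau_k\big(\nabla g(u_k)-\nabla g(y_k)\big),\\
w_{k+1}=(1-\delta_k)z_k+\delta_kv_k.
\end{cases} \tag{3.1}$$

Stop if $y_k=u_k$. Otherwise, with $r_k:=\|u_k-y_k\|$ and $\Delta_k:=\|\nabla g(u_k)-\nabla g(y_k)\|$, set

$$\tau_{k+1}=\begin{cases}\min\{\mu r_k/\Delta_k,\ \tau_k+\lambda_k\},&\Delta_k\ne0,\\ \tau_k+\lambda_k,&\Delta_k=0.\end{cases} \tag{3.2}$$

The first line of the rule is misprinted in [8, (3.2)]. We have given it as it appears in the analysis there, in [8, (3.11)].

All step sizes are positive. By the definition of $y_k$,

$$\frac{u_k-v_k}{\tau_k}-\nabla g(y_k)=\frac{u_k-y_k}{\tau_k}-\nabla g(u_k)\in\partial h(y_k).$$

Adding the subgradient inequalities for $g$ and $h$ at $y_k$ gives

$$\tau_k\big(F(y_k)-F(x)\big)\le\langle u_k-v_k,\ y_k-x\rangle\qquad\text{for all }x\in\mathcal H. \tag{3.3}$$

If the algorithm stops, then $u_k=y_k=v_k$, and (3.3) shows that $y_k\in\Gamma$. From now on, Assumption 3.1 holds and the algorithm does not stop.

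**Lemma 3.1.** *There are an index $k_0$ and a summable sequence $e_k\ge0$ such that, for all $k\ge k_0$ and all $x$ with $F(x)\le F(y_k)$,*

$$\|v_k-x\|^2\le\|u_k-x\|^2-\frac{1-\mu}{2}\,r_k^2+e_k. \tag{3.4}$$

*Proof.* Put $\sigma_k:=\tau_k+\lambda_k-\tau_{k+1}\ge0$. Telescoping gives $\sum_k\sigma_k\le\tau_1+\sum_k\lambda_k<\infty$. Since $\tau_k\le\tau_{k+1}+\sigma_k$ and $\tau_{k+1}\Delta_k\le\mu r_k$, inequality (2.2) for $\nabla g$ yields

$$\|v_k-y_k\|=\tau_k\Delta_k\le\mu r_k+K\sigma_k(1+r_k).$$

By convexity of the square, $(\mu r+s)^2\le\mu r^2+s^2/(1-\mu)$. Hence

$$\|v_k-y_k\|^2\le(\mu+e_k)r_k^2+e_k,\qquad e_k:=\frac{2K^2\sigma_k^2}{1-\mu}.$$

The sequence $\{e_k\}$ is summable. Choose $k_0$ so that $e_k\le(1-\mu)/2$ for $k\ge k_0$. Expanding both squares around $y_k$, we get

$$\|v_k-x\|^2-\|u_k-x\|^2=\|v_k-y_k\|^2-r_k^2-2\langle u_k-v_k,\ y_k-x\rangle.$$

The inner product is nonnegative by (3.3), and (3.4) follows. $\square$

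Set $\kappa:=\varepsilon(1-\beta)$ and $a_k:=\beta+\delta_k(\theta_k-\beta)>0$. Conditions (i)–(iii) give

$$\kappa(1-\beta)>2,\qquad a_k\le a_{k+1},\qquad 1-a_k\ge(1-\delta_k)(1-\beta)\ge\tfrac23(1-\beta). \tag{3.5}$$

For $x\in\mathcal H$, define the energy

$$\begin{aligned}
E_k(x)&:=\|w_k-x\|^2-a_k\|w_{k-1}-x\|^2+\kappa\|d_k\|^2\\
&\phantom{:}=(1-a_k)\|w_{k-1}-x\|^2+2\langle w_{k-1}-x,\ d_k\rangle+(1+\kappa)\|d_k\|^2.
\end{aligned} \tag{3.6}$$

**Lemma 3.2.** *There are constants $c,\eta>0$ such that*

$$E_k(x)\ge c\|w_{k-1}-x\|^2\qquad\text{for all }k\ge1,\ x\in\mathcal H, \tag{3.7}$$

*and, whenever $k\ge k_0$ and $F(x)\le F(y_k)$,*

$$E_{k+1}(x)+\eta\big(\|d_k\|^2+r_k^2\big)\le E_k(x)+e_k. \tag{3.8}$$

*Proof.* Write $\phi_k:=\|w_k-x\|^2$. Since $2\langle w_{k-1}-x,d_k\rangle+\kappa\|d_k\|^2\ge-\phi_{k-1}/\kappa$, the second line of (3.6) gives $E_k(x)\ge(1-a_k-1/\kappa)\phi_{k-1}$. By (3.5), this proves (3.7) with $c=(1-\beta)/6$.

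Next, $\delta_k(v_k-z_k)=d_{k+1}-\beta d_k$ and $(1-\delta_k)/\delta_k\ge\varepsilon$. So (2.1) gives

$$\phi_{k+1}\le(1-\delta_k)\|z_k-x\|^2+\delta_k\|v_k-x\|^2-\varepsilon\|d_{k+1}-\beta d_k\|^2. \tag{3.9}$$

By (2.1) again and by $2\langle p,q\rangle\le\|p\|^2+\|q\|^2$, respectively,

$$\begin{aligned}
\|w_k+td_k-x\|^2&\le\phi_k+t(\phi_k-\phi_{k-1})+2\|d_k\|^2\qquad(0\le t\le1),\\
\varepsilon\|d_{k+1}-\beta d_k\|^2&\ge\kappa\|d_{k+1}\|^2-\kappa\beta\|d_k\|^2.
\end{aligned}$$

Insert (3.4) into (3.9) and apply these two bounds, the first with $t=\beta$ and $t=\theta_k$. We obtain

$$\phi_{k+1}-a_k\phi_k+\kappa\|d_{k+1}\|^2\le\phi_k-a_k\phi_{k-1}+(2+\kappa\beta)\|d_k\|^2-\frac{\delta(1-\mu)}{2}\,r_k^2+e_k.$$

Since $a_{k+1}\ge a_k$, the left side is at least $E_{k+1}(x)$. Thus (3.8) holds with $\eta=\min\{\kappa(1-\beta)-2,\ \delta(1-\mu)/2\}>0$. $\square$

**Theorem 3.1.** *Let Assumption 3.1 hold, and let $\{w_k\}$ be an infinite sequence generated by Algorithm 3.1. Then every weak cluster point of $\{w_k\}$ belongs to $\Gamma$, and $\{w_k\}$ converges weakly to a point of $\Gamma$.*

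*Proof.* **Step 1: the energy at a minimizer.** Let $x^*\in\Gamma$. By Lemma 3.2, for $k\ge k_0$ the quantity $E_k(x^*)+\sum_{j\ge k}e_j$ is nonnegative and decreases at step $k$ by at least $\eta(\|d_k\|^2+r_k^2)$. Hence $E_k(x^*)$ converges, $d_k\to0$ and $r_k\to0$. It follows that $w_k-y_k\to0$ and, by uniform continuity, $\Delta_k\to0$.

By (3.7), $\{w_k\}$ is bounded, and so is $\{y_k\}$. The second line of (3.6) now reads

$$E_k(x^*)=(1-a_k)\|w_{k-1}-x^*\|^2+o(1).$$

By (3.5), $\{a_k\}$ has a limit smaller than $1$. Therefore $\{\|w_k-x^*\|\}$ converges.

**Step 2: $\liminf_k F(y_k)=\min F$.** If $\{\tau_k\}$ is eventually nondecreasing, then $r_k/\tau_k\to0$. Otherwise $\tau_{k+1}<\tau_k$ for infinitely many $k$, and for these $k$ rule (3.2) gives $r_k/\tau_k<\Delta_k/\mu$. In both cases $\liminf_k r_k/\tau_k=0$. The claim follows because, by (3.3),

$$0\le F(y_k)-F(x^*)\le\Big(\frac{r_k}{\tau_k}+\Delta_k\Big)\|y_k-x^*\|.$$

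**Step 3: the energy at a past iterate.** Fix $\alpha>\min F$ and let $C:=\{x:F(x)\le\alpha\}$. By Step 2, $y_k\in C$ infinitely often. For large $n$, let $m=m(n)$ be the largest index $m\le n$ with $y_m\in C$. Then $m(n)\to\infty$, and

$$F(y_m)\le F(y_k)\qquad\text{for }m\le k\le n.$$

Once $m\ge k_0$, we may therefore sum (3.8) over $m\le k\le n$ with $x=y_m$. Using (3.7), the first line of (3.6) and Step 1, we get

$$c\|w_n-y_m\|^2\le E_{n+1}(y_m)\le\|w_m-y_m\|^2+\kappa\|d_m\|^2+\sum_{k\ge m}e_k\longrightarrow0\qquad(n\to\infty).$$

Thus $w_n-y_{m(n)}\to0$, with $y_{m(n)}\in C$. Since $C$ is closed and convex, it contains every weak cluster point of $\{w_n\}$. As $\alpha>\min F$ was arbitrary, these cluster points belong to $\Gamma$. Step 1 and Lemma 2.1 now give weak convergence. $\square$

## 4. Example

The following example is not needed for the proof. It shows that Assumption 3.1 allows $\tau_k\to0$, so a proof of Theorem 3.1 cannot rely on a positive lower bound for the step sizes.

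**Example 4.1.** Let $\mathcal H=\mathbb R$, $h=0$ and $g(x)=\frac23|x|^{3/2}$. Then $g'(x)=\operatorname{sign}(x)\sqrt{|x|}$ is uniformly continuous and $\Gamma=\{0\}$. Take $\varepsilon=8$, $\beta=\frac14$, $\delta=\frac1{10}$ and $w_0=w_1=1$, with any admissible $\tau_1$, $\mu$ and $\{\lambda_k\}$.

The algorithm stops only if $u_k=0$. To prevent this, we choose increasing sequences $\theta_k\in(\frac12,1)$ and $\delta_k\in(\frac1{10},\frac19)$ recursively. Suppose that $(w_{k-1},w_k)\ne(0,0)$.

- At most one value of $\theta_k$ gives $u_k=0$, and we avoid it.
- If $w_k=0$, then $z_k=-\beta w_{k-1}\ne0$. So at most one value of $\delta_k$ gives $w_{k+1}=0$, and we avoid it.

Then $(w_k,w_{k+1})\ne(0,0)$, and the construction continues indefinitely.

By Theorem 3.1 and Step 1 of its proof, $u_k\to0$ and $y_k\to0$. Put $s=g'(u_k)$ and $t=g'(y_k)$, so that $s\ne t$. Considering equal and opposite signs separately gives

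$$r_k=\big|\,s|s|-t|t|\,\big|\le(|s|+|t|)\,|s-t|.$$

Consequently,

$$\tau_{k+1}\le\frac{\mu r_k}{\Delta_k}\le\mu\big(\sqrt{|u_k|}+\sqrt{|y_k|}\big)\longrightarrow0.$$

**Remark 4.1.** This contradicts the positive lower bound asserted in [8, Lemma 3.1]. In [8, (3.6)], an additive constant is absorbed into a fixed multiple of $\|u_k-y_k\|$, which is impossible when $\|u_k-y_k\|\to0$. The bound is later used to control $\tau_k/\tau_{k+1}$ and to divide by $\tau_k$ in a limit. Lemma 3.1 above replaces the first use, and Steps 2 and 3 replace the second.

## References

[1] F. Alvarez, H. Attouch, An Inertial Proximal Method for Maximal Monotone Operators via Discretization of a Nonlinear Oscillator with Damping, Set-Valued Anal. 9 (2001), 3–11.

[2] H.H. Bauschke, P.L. Combettes, Convex Analysis and Monotone Operator Theory in Hilbert Spaces, Springer, 2011.

[3] J.Y. Bello Cruz, T.T.A. Nghia, On the Convergence of the Forward–Backward Splitting Method with Linesearches, Optim. Methods Softw. 31 (2016), 1209–1238.

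[4] Z. Chu, H. Liu, Y. Huang, Parameter-Free Adaptive Extragradient Methods for Generalized-Smooth Variational Inequalities, arXiv:2610.14839 (2026).

[5] D. Cortild, J. Peypouquet, Krasnoselskii–Mann Iterations: Inertia, Perturbations and Approximation, J. Optim. Theory Appl. (2025). https://doi.org/10.1007/s10957-024-02600-5.

[6] H. Liu, J. Yang, Weak Convergence of Iterative Methods for Solving Quasimonotone Variational Inequalities, Comput. Optim. Appl. 77 (2020), 491–508.

[7] P.-E. Maingé, Convergence Theorems for Inertial KM-Type Algorithms, J. Comput. Appl. Math. 219 (2008), 223–236.

[8] L. Mokaba, H.A. Abass, O.K. Oyewole, K.P. Malebana, Accelerated Self-Adaptive Method for Solving Nonsmooth Convex Minimization Problem in Real Hilbert Spaces, Int. J. Anal. Appl. 23 (2025), 160.

[9] A. Nedić, D.P. Bertsekas, Incremental Subgradient Methods for Nondifferentiable Optimization, SIAM J. Optim. 12 (2001), 109–138.

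[10] K. Oikonomidis, E. Laude, P. Latafat, A. Themelis, P. Patrinos, Adaptive Proximal Gradient Methods Are Universal Without Approximation, Proc. 41st Int. Conf. Mach. Learn., PMLR 235 (2024). arXiv:2402.06271.

[11] Z. Opial, Weak Convergence of the Sequence of Successive Approximations for Nonexpansive Mappings, Bull. Amer. Math. Soc. 73 (1967), 591–597.

[12] J.-W. Peng, J.-J. Luo, A. Adamu, A Two-Step Inertial Method with a New Step-Size Rule for Variational Inequalities in Hilbert Spaces, arXiv:2601.10370 (2026).

[13] P. Tseng, A Modified Forward-Backward Splitting Method for Maximal Monotone Mappings, SIAM J. Control Optim. 38 (2000), 431–446.

[14] M. Wang, H. Liu, J. Yang, Convergence Analysis of the Self-Adaptive Projection Method for Variational Inequalities with Non-Lipschitz Continuous Operators, arXiv:2506.07349 (2025).

[15] Z. Wang, Z. Lei, X. Long, Z. Chen, Tseng Splitting Method with Double Inertial Steps for Solving Monotone Inclusion Problems, arXiv:2209.11989 (2022).

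[16] Y. Yao, O.S. Iyiola, Y. Shehu, Subgradient Extragradient Method with Double Inertial Steps for Variational Inequalities, J. Sci. Comput. 90 (2022), 71.
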